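\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\allowdisplaybreaks

\begin{document}

\title{\bf The best constant in the probabilistic reverse\\ H\"older inequality for symmetric norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fr\"uhwirth and Prochno showed that, for independent random points in high-dimensional $\ell_p^n$ and $\ell_q^n$ balls, H\"older's inequality can be reversed with high probability. Their constant is at most $2/\pi=0.6366\ldots$. We determine how far it can be improved when the $\ell_p^n$ norm is replaced by an arbitrary $1$-symmetric norm. As the dimension tends to infinity, the optimal constant is
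\[
\tfrac18\big(6+\sqrt[3]{2}-\sqrt[3]{4}\big)=0.7090\ldots,
\]
and it is attained by the intersection of a cube with a Lorentz ball. Bodies of the same type disprove Kuperberg's conjecture on the mean squared scalar product for $1$-symmetric bodies in high dimensions, a case left open by Klartag. In this class the conjectured bound fails by the asymptotically sharp factor $32/27$.
\end{abstract}

\section{Introduction \& Main results}

An inequality that admits no converse may still be reversible, up to a constant, for most points of a high-dimensional body. Gluskin and Milman \cite{GM} observed this for the arithmetic-geometric mean inequality on the Euclidean sphere. Aldaz \cite{Aldaz} identified the constant, and Kabluchko, Prochno, and Vysotsky \cite{KPV} proved limit theorems on $\ell_p^n$ balls and spheres.

Fr\"uhwirth and Prochno \cite{FP} carried this programme over to H\"older's inequality. Let $p,q\in(1,\infty)$ be conjugate, and let $X$ and $Y$ be independent and uniformly distributed in the unit balls of $\ell_p^n$ and $\ell_q^n$. Their central limit theorem implies that, as $n\to\infty$,
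\begin{equation}\label{EqFP}
\frac{\sum_{i=1}^n|X_iY_i|}{\|X\|_p\|Y\|_q}\ \stackrel{\prb}{\longrightarrow}\ m_{p,q}:=p^{1/p}q^{1/q}\,\frac{\Gamma(2/p)\,\Gamma(2/q)}{\Gamma(1/p)\,\Gamma(1/q)},
\end{equation}
and the same holds for the cone and surface measures on the spheres. So H\"older's inequality can be reversed, with probability tending to one, with any constant below $m_{p,q}$. The largest of these constants is the Euclidean one, $m_{2,2}=2/\pi$ (see Remark \ref{RemLp}).

H\"older's inequality is not confined to $\ell_p^n$. Call a convex body $K\subseteq\R^n$ \emph{$1$-symmetric} if it is invariant under sign changes and permutations of the coordinates, and write $\mathcal K_n$ for the class of these bodies. It contains all Orlicz and Lorentz balls. If $K\in\mathcal K_n$ has polar body $K^\circ$, then
\[
\sum_{i=1}^n|x_iy_i|\le\|x\|_K\,\|y\|_{K^\circ},\qquad x,y\in\R^n .
\]
For independent random points $X\in K$ and $Y\in K^\circ$ we therefore consider the H\"older ratio
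\begin{equation}\label{EqRatio}
\mathcal R_K:=\frac{\sum_{i=1}^n|X_iY_i|}{\|X\|_K\,\|Y\|_{K^\circ}},
\end{equation}
and ask how large its typical value can be. The Blaschke--Santal\'o inequality might suggest that nothing beats the Euclidean ball. We show that this is false, and we find the asymptotically optimal constant.

A related guess has been made for the scalar product without absolute values. For an origin-symmetric convex body $K\subseteq\R^n$, and $X,Y$ independent and uniformly distributed in $K,K^\circ$, Kuperberg \cite[Conjecture 5.1]{Kup} proposed that
\begin{equation}\label{EqKup}
\phi(K):=\E\langle X,Y\rangle^2\le\frac{n}{(n+2)^2},
\end{equation}
which is the value for ellipsoids. Alonso-Guti\'errez \cite{AG} verified \eqref{EqKup} for $\ell_p^n$ balls. The version in which one does not divide by the volumes of $K$ and $K^\circ$ is Ball's conjecture, recently proved by B\"or\"oczky, Patsalos, and Saroglou \cite{BPS}. Klartag \cite[Proposition 1.5]{Kla} disproved \eqref{EqKup} with an unconditional body that has one distinguished coordinate. He noted that $\phi(K)\le C/n$ on $\mathcal K_n$ and raised the possibility that \eqref{EqKup} is true in this class. Our examples rule this out, and we determine the asymptotically best $C$.

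\subsection{Main results -- Extremal constants for the H\"older ratio}

We work with the three models of randomness used in \cite{FP}.

\begin{assumption}\label{AssA}
For each $n\in\N$, let $K_n\in\mathcal K_n$, and let $X=X^{(n)}$ and $Y=Y^{(n)}$ be independent. The law of $X$ is the uniform distribution on $K_n$, the cone probability measure on $\partial K_n$, or the surface probability measure on $\partial K_n$. The law of $Y$ is one of the corresponding three measures for $K_n^\circ$.
\end{assumption}

No relation between the bodies in different dimensions is required. For $K\in\mathcal K_n$ put
\[
m(K):=\E\sum_{i=1}^n|X_iY_i|,\qquad\text{where $X,Y$ are independent and uniform in $K,K^\circ$}.
\]

To describe the extremal bodies, let $x_1^*\ge\dots\ge x_n^*$ be the decreasing rearrangement of $|x_1|,\dots,|x_n|$, and let
\[
g:=\Big(1,\frac{n-1}{n},\dots,\frac1n\Big),
\]
which approximates the rearrangement of a typical point of the cube. For $1\le k\le n$ define
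\begin{equation}\label{EqBodies}
N_k(x):=\sum_{l=1}^n\frac{x_1^*+\dots+x_l^*}{\min(l,k)},\qquad
\mathbb L_{n,k}:=\big\{x\in[-1,1]^n\,:\,N_k(x)\le N_k(g)\big\}\in\mathcal K_n .
\end{equation}
Thus $\mathbb L_{n,k}$ is the cube, cut by a Lorentz ball whose boundary passes through $g$. Let $k_n$ be the least $k$ with $N_k(g)\le n$. It exists because $N_n(g)=(3n+1)/4$. Finally, set
\begin{equation}\label{EqConst}
b:=2-\sqrt[3]{4}=0.412598\ldots,\qquad
m_*:=\frac{1+b^2}{4b}=\frac{6+\sqrt[3]{2}-\sqrt[3]{4}}{8}=0.70906\ldots
\end{equation}

\subsubsection{The law of large numbers and the optimal constant}

We first extend \eqref{EqFP} to all $1$-symmetric norms, so that it makes sense to speak of the constant of a given sequence of norms.

\begin{thmalpha}[Law of large numbers]\label{ThmLLN}
Under Assumption \ref{AssA}, $\mathcal R_{K_n}-m(K_n)\to0$ in probability as $n\to\infty$.
\end{thmalpha}

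The next theorem is our main result.

\begin{thmalpha}[Optimal reverse H\"older constant]\label{ThmMain}
We have
\[
\lim_{n\to\infty}\ \sup_{K\in\mathcal K_n}m(K)=\lim_{n\to\infty}m(\mathbb L_{n,k_n})=m_* .
\]
Consequently, under Assumption \ref{AssA},
\[
\lim_{n\to\infty}\prb\Big[\sum_{i=1}^n|X_iY_i|\ge t\,\|X\|_{K_n}\|Y\|_{K_n^\circ}\Big]=
\begin{cases}
0&\text{if $t>m_*$, for every sequence $(K_n)_{n\in\N}$},\\
1&\text{if $t<m_*$ and $K_n=\mathbb L_{n,k_n}$}.
\end{cases}
\]
\end{thmalpha}

\begin{rem}\label{RemLp}
By the duplication formula, $\pi\,m_{p,q}=e^{\chi(1/p)+\chi(1/q)}$, where $\chi(t)=\log\Gamma(t+\frac12)-t\log t$. Since $\chi''(t)=\sum_{j\ge0}(t+\frac12+j)^{-2}-\frac1t<0$, we have $m_{p,q}\le m_{2,2}=2/\pi<m_*$.
\end{rem}

\subsubsection{The mean squared scalar product}

For Kuperberg's functional the extremal choice is $k=n$.

\begin{thmalpha}[Kuperberg's functional on $1$-symmetric bodies]\label{ThmKup}
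We have
\[
\lim_{n\to\infty}\ \sup_{K\in\mathcal K_n}n\,\phi(K)=\lim_{n\to\infty}n\,\phi(\mathbb L_{n,n})=\frac{32}{27}.
\]
In particular, \eqref{EqKup} fails for the $1$-symmetric body $\mathbb L_{n,n}$ for all sufficiently large $n$.
\end{thmalpha}

\begin{rem}
All three theorems are asymptotic and use the invariance under permutations. We make no claim about the optimal constant for unconditional bodies, or about fluctuations of $\mathcal R_{K_n}$.
\end{rem}

\begin{rem}
We show that a typical point of $K$ is governed by a single weight sequence. This reduces Theorem \ref{ThmMain} to a non-convex variational problem for two concave functions, which is solved in Proposition \ref{PropVar}.

The reduction draws on several earlier ideas. Consecutive differences of $x^*$ were used by Kabluchko, Prochno, and Sonnleitner \cite{KPS} to represent the uniform distribution on Lorentz balls by exponential random variables. Matzberger and Prochno \cite{MP} treated further Lorentz balls by an exponential change of measure and entropy maximization in quantile coordinates. Maximizing a product of coordinates is the standard route to Lozanovskii's factorization \cite{Loz}. The pairing $\int I'J'$ of two concave functions, and its estimation by Chebyshev's inequality, appear in the work of Fradelizi, Gozlan, and Zugmeyer \cite{FGZ} on inverse Santal\'o inequalities.
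\end{rem}

\section{Notation and Preliminaries}

\subsection{Notation}

We write $\|\cdot\|_K$ for the norm with unit ball $K$, $\|\cdot\|_p$ for the $\ell_p^n$ norm, $e_1,\dots,e_n$ for the standard basis, and $a_+=\max(a,0)$. The letters $C,C'$ denote positive absolute constants.

A \emph{weight} is a vector $w\in\R^n$ with $w_1\ge\dots\ge w_n\ge0$ and $w_1>0$. Its partial sums are $W_k:=w_1+\dots+w_k$, and those of a weight $v$ are $V_k$. Both $W_k$ and $k/W_k$ are non-decreasing in $k$. We define $\hat w\in\R^n$ by
\[
\hat w_j:=\frac1n\sum_{k=j}^n\frac1{W_k},\qquad 1\le j\le n .
\]
Interchanging the order of summation gives
\begin{equation}\label{EqHat}
\langle w,\hat w\rangle=1,\qquad\|\hat w\|_1=\frac1n\sum_{k=1}^n\frac k{W_k},\qquad
\langle\hat w,\hat v\rangle=\frac1{n^2}\sum_{k,l=1}^n\frac{\min(k,l)}{W_kV_l}.
\end{equation}
Since $k/n\le W_k/W_n\le1$, we also have
\begin{equation}\label{EqHatBounds}
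g_j\le W_n\hat w_j\le f_j:=\sum_{k=j}^n\frac1k,\qquad \frac n2\le W_n\|\hat w\|_1\le n .
\end{equation}

\subsection{Basics from convexity and probability}

We use the following standard facts. Let $K\in\mathcal K_n$.

\begin{enumerate}
\item[(F1)] If $y\in K$ and $\sum_{i\le j}x_i^*\le\sum_{i\le j}y_i^*$ for all $j$, then $x\in K$ (see \cite[Chapter 4]{MOA}).

\item[(F2)] (Chebyshev's inequality.) Let $\nu$ be a finite measure on $\Omega\subseteq\R$. If two bounded functions $\varphi,\psi$ are monotone in the same direction, then $\int\varphi\,d\nu\int\psi\,d\nu\le\nu(\Omega)\int\varphi\psi\,d\nu$. If they are monotone in opposite directions, the inequality is reversed.

\item[(F3)] If $X$ is uniform in $K$, then $X_1$ is even and log-concave. By Borell's lemma, $\prb[|X_1|>t\,\E|X_1|]\le Ce^{-t/C}$ for $t\ge0$ (see \cite[Chapter 2]{BGVV}).

\item[(F4)] If $n\ge2$ and $\pi$ is a uniform random permutation, then $\sum_ix_iy_{\pi(i)}$ has mean $\frac1n\sum_ix_i\sum_iy_i$ and variance at most $\|x\|_2^2\|y\|_2^2/(n-1)$ (see \cite{Hoe}).

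\item[(F5)] If $X$ is uniform in $K$, then $X/\|X\|_K$ is distributed according to the cone measure. The density of the surface measure with respect to the cone measure is proportional to the Euclidean length of the gradient of $\|\cdot\|_K$ (see \cite{NR}).
\end{enumerate}

The gradient in (F5) lies on $\partial K^\circ$, and $K^\circ$ lies between a cross-polytope and the circumscribed cube. The Euclidean length therefore varies by a factor of at most $n$ on $\partial K^\circ$. Hence the density in (F5) is at most $n$.

\section{Proofs of the main results}

We start with the weight sequence that replaces the Schechtman--Zinn representation. A weight $w$ is called a \emph{profile} of $K\in\mathcal K_n$ if
\[
w\in K^\circ\qquad\text{and}\qquad\hat w\in K .
\]

\begin{lem}\label{LemProfile}
Every $K\in\mathcal K_n$ has a profile. If $w$ is a profile of $K$ and $v$ is a profile of $K^\circ$, then
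\begin{equation}\label{EqConstraints}
\langle w,v\rangle\le1,\qquad\langle\hat w,\hat v\rangle\le1,\qquad W_nV_n\ge n/3 .
\end{equation}
\end{lem}

\begin{proof}
Put $d_k(x):=x_k-x_{k+1}$, where $x_{n+1}:=0$. Let $a$ maximize $\prod_kd_k$ on $\{x\in K:d_k(x)\ge0\text{ for all }k\}$. Then $d_k(a)>0$ for all $k$. Define $w$ through its partial sums $W_k:=1/(n\,d_k(a))$, so that $\langle w,x\rangle=\sum_kW_kd_k(x)$.

For $x\in K$, the derivative of $\sum_k\log d_k$ at $a$ in the direction $x-a$ is non-positive. This means that $\langle w,x\rangle\le\langle w,a\rangle=1$, so $w\in K^\circ$. Since $a_1>\dots>a_n>0$, applying this inequality to the signed permutations of $a$ shows that $w$ is a weight. By construction, $\hat w=a\in K$.

The first two inequalities in \eqref{EqConstraints} hold by polarity. The third follows from the second, \eqref{EqHatBounds} and $\|g\|_2^2\ge n/3$.
\end{proof}

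\subsection{Proof of Theorem \ref{ThmLLN}}

We first show that the rearrangement of a random point of $K$ is close to $\hat w$.

\begin{lem}\label{LemTypical}
For each $n$, let $w$ be any profile of $K_n\in\mathcal K_n$, and let $X$ be uniform in $K_n$. Then, as $n\to\infty$:
\begin{enumerate}
\item[(i)] for every $\epsilon>0$, with probability $1-o(1/n)$ we have $\big|\|X\|_1/\|\hat w\|_1-1\big|\le\epsilon$ and $W_n\|X\|_\infty\le\log^2n$;
\item[(ii)] $\E\|X\|_1=(1+o(1))\|\hat w\|_1$ and $\E\|X\|_2^2=(1+o(1))\|\hat w\|_2^2$.
\end{enumerate}
\end{lem}

\begin{proof}
After dilating $K_n$, we may assume that $W_n=1$. For $\delta\in[0,\infty)^n$ put
\[
x(\delta)_j:=\frac1n\sum_{k=j}^n\frac{\delta_k}{W_k},\qquad\mathcal D:=\{\delta\in[0,\infty)^n:x(\delta)\in K_n\}.
\]
The map $\delta\mapsto x(\delta)$ is a linear bijection onto the cone $\{x_1\ge\dots\ge x_n\ge0\}$. Hence $X^*=x(D)$, with $D$ uniform in $\mathcal D$. Since $w\in K_n^\circ$,
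\begin{equation}\label{EqSimplex}
\sum_{k=1}^n\delta_k=n\langle w,x(\delta)\rangle\le n,\qquad\delta\in\mathcal D .
\end{equation}

We next bound the volume of $\mathcal D$ from below. We have
\[
\sum_{i\le j}x(\delta)_i=\frac1n\sum_{k=1}^nc_{jk}\delta_k,\qquad c_{jk}:=\frac{\min(j,k)}{W_k},
\]
and $k/l\le c_{jl}/c_{jk}\le l/k$ for $k\le l$. Let $\ell:=\lceil n^{1/3}\rceil$. Split $\{\ell^2+1,\dots,n\}$ into $M$ consecutive blocks of length $\ell$ and fewer than $\ell$ remaining indices. Within a block, $c_{jk}$ varies by a factor of at most $1+1/\ell$.

Suppose that $\delta_k\le1$ outside the blocks and that the sum of $\delta$ over each block is at most $\ell/(1+1/\ell)$. Then $\sum_kc_{jk}\delta_k\le\sum_kc_{jk}$ for every $j$. Since $x(1,\dots,1)=\hat w\in K_n$, (F1) gives $\delta\in\mathcal D$. Using $\ell!\le e\sqrt\ell\,(\ell/e)^\ell$, we get
\[
\vol(\mathcal D)\ge\Big(\frac{\ell^\ell}{(1+1/\ell)^\ell\,\ell!}\Big)^M\ge\Big(\frac{e^{\ell-2}}{\sqrt\ell}\Big)^M=e^{n-o(n)} .
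\]

Let $\mathcal E$ be a vector of $n$ independent standard exponential random variables. By \eqref{EqSimplex} its density is at least $e^{-n}$ on $\mathcal D$. Hence $\prb[D\in S]\le e^{o(n)}\,\prb[\mathcal E\in S]$, uniformly over Borel sets $S$. Put
\[
\Delta:=\frac1n\max_{1\le j\le n}\Big|\sum_{k\le j}(D_k-1)\Big|\in[0,1].
\]
By Chernoff's inequality and a union bound, $\prb[\Delta>\epsilon]$ decays exponentially in $n$ for each $\epsilon>0$. In particular, $\E\Delta^2\to0$. Summation by parts, applied to the monotone sequences $k/W_k$ and $1/W_k$, gives
\begin{equation}\label{EqAbel}
\big|\|X\|_1-\|\hat w\|_1\big|\le2n\Delta,\qquad|X_j^*-\hat w_j|\le\frac{2\Delta}{W_j}\le\frac{2n\Delta}{j}.
\end{equation}
Since $\|\hat w\|_1\ge n/2$, this proves both assertions about $\|X\|_1$.

Moreover, $\|X\|_1=\frac1n\sum_kkD_k/W_k\le n$ by \eqref{EqSimplex}, so $\E|X_1|\le1$. Now (F3) yields the bound on $\|X\|_\infty$, and also $\E\|X\|_4^4\le Cn$. By \eqref{EqHatBounds} and $f_j\le1+\log(n/j)$, we have $\|\hat w\|_4^4\le Cn$ as well. Fix $\epsilon\in(0,1)$. We use the Cauchy--Schwarz inequality for $j\le\epsilon n$ and \eqref{EqAbel} for $j>\epsilon n$, and obtain
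\[
\E\|X^*-\hat w\|_2^2\le C'\sqrt\epsilon\,n+4\epsilon^{-2}n\,\E\Delta^2 .
\]
So the left-hand side is $o(n)$. Since $\|\hat w\|_2^2\ge n/3$, the proof is complete.
\end{proof}

Let $w$ and $v$ be profiles of $K_n$ and $K_n^\circ$. By \eqref{EqHatBounds} and \eqref{EqConstraints},
\[
\mu_n:=\frac{\|\hat w\|_1\|\hat v\|_1}{n}\le3 .
\]
By symmetry, $m(K_n)=\frac1n\E\|X\|_1\E\|Y\|_1$ and $\phi(K_n)=\frac1n\E\|X\|_2^2\,\E\|Y\|_2^2$ for uniform $X$ and $Y$. Lemma \ref{LemTypical}(ii) therefore gives
\begin{equation}\label{EqFormulas}
m(K_n)=\mu_n+o(1),\qquad n\,\phi(K_n)=(1+o(1))\,\|\hat w\|_2^2\,\|\hat v\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThmLLN}]
Fix $\epsilon\in(0,1)$ and put $U:=X/\|X\|_{K_n}$. If $X$ is uniform in $K_n$, then $\prb[\|X\|_{K_n}\le t]=t^n$ for $t\in[0,1]$. By Lemma \ref{LemTypical}(i), the event
\[
\big|\|U\|_1/\|\hat w\|_1-1\big|\le\epsilon,\qquad W_n\|U\|_\infty\le2\log^2n
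\]
then has probability $1-o(1/n)$. By (F5) and the bound on the density, it has probability $1-o(1)$ in each of the three models. The same applies to $U':=Y/\|Y\|_{K_n^\circ}$, with $v$ in place of $w$.

The law of $U'$ is invariant under permutations. So $\mathcal R_{K_n}$ has the law of $\sum_i|U_i||U'_{\pi(i)}|$, where $\pi$ is an independent uniform permutation. Condition on $U$ and $U'$, and suppose that both events occur. By (F4), the conditional mean lies between $(1-\epsilon)^2\mu_n$ and $(1+\epsilon)^2\mu_n$. By (F4) and \eqref{EqConstraints}, the conditional variance is at most
\[
\frac{16\,n^2\log^8n}{(n-1)W_n^2V_n^2}\le\frac{144\log^8n}{n-1}\longrightarrow0 .
\]
Hence $\mathcal R_{K_n}-\mu_n\to0$ in probability, and the theorem follows from \eqref{EqFormulas}.
\end{proof}

\subsection{Proof of Theorem \ref{ThmMain}}

We have to maximize $\mu_n$ under the constraints \eqref{EqConstraints}, and we first solve the continuous version of this problem. Let $I,J:[0,1]\to[0,\infty)$ be continuous, piecewise linear, concave and non-decreasing. Assume that they vanish at $0$ and are positive on $(0,1]$. Define
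\[
A(t):=\int_0^t\frac{u\,du}{I(u)},\qquad B(t):=\int_0^t\frac{u\,du}{J(u)},\qquad P:=AB,\qquad E(t):=\int_0^tI'(u)J'(u)\,du,
\]
and
\begin{equation}\label{EqT}
T:=\int_0^1\!\!\int_0^1\frac{\min(u,t)}{I(u)J(t)}\,du\,dt=\int_0^1\frac{P'(t)}t\,dt=P(1)+\int_0^1\frac{P(t)}{t^2}\,dt .
\end{equation}
The quantities $P(1)$, $E(1)$ and $T$ correspond to $\mu_n$, $\langle w,v\rangle$ and $\langle\hat w,\hat v\rangle$. With $b$ as in \eqref{EqConst}, put
\[
\gamma:=\frac{2(1-b^3)}{3(1-b^2)}=0.747009\ldots
\]

\begin{proposition}\label{PropVar}
If $E(1)\le1$, then
\[
P(1)\le m_*+\frac{T-1}{2-\gamma}.
\]
\end{proposition}

The proof needs three lemmas and the following functions of $t\in(0,1]$:
\[
\alpha:=1-\frac{t^2}{2IA},\qquad\beta:=1-\frac{t^2}{2JB},\qquad\sigma:=\frac{tI'}I,\qquad\tau:=\frac{tJ'}J,
\]
\[
z:=\alpha\beta,\qquad H:=\frac{IJ}t,\qquad h:=\frac1{4IJ},\qquad Q:=zP,\qquad\Theta:=E\cdot\Big(1-\frac25z\Big).
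\]
Apart from $\sigma$ and $\tau$, they are continuous and piecewise smooth. Statements involving derivatives are meant outside the finitely many break points. Directly from the definitions,
\begin{equation}\label{EqIdentities}
P(1-\alpha)(1-\beta)=t^4h=\frac{t^3}{4H},\qquad tP'=2P(2-\alpha-\beta),\qquad tE'=\sigma\tau H .
\end{equation}
Logarithmic differentiation gives $t\alpha'=(1-\alpha)(\sigma-2\alpha)$, and likewise for $\beta$. Hence
\begin{equation}\label{EqZ}
tz'=\beta(1-\alpha)(\sigma-2\alpha)+\alpha(1-\beta)(\tau-2\beta).
\end{equation}

\begin{lem}\label{LemElementary}
The following hold on $(0,1]$.
\begin{enumerate}
\item[(i)] $0\le\sigma\le3\alpha$, $0\le\tau\le3\beta$, and $\alpha,\beta\le1/2$.
\item[(ii)] $E-H$ is non-negative and non-decreasing.
\item[(iii)] $\Theta'\ge0$ wherever $H\ge E/10$.
\item[(iv)] $0\le tQ'\le6Q$ and $Q'\le-t^4h'$.
\end{enumerate}
\end{lem}

\begin{proof}
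(i) Since $u/I(u)$ is non-decreasing, $A(t)\le t^2/I(t)$, that is, $\alpha\le1/2$. The probability density $2u/t^2$ on $[0,t]$ has mean $2t/3$. By Jensen's inequality and the concavity of $I$,
\[
\frac{2A(t)}{t^2}\ge\frac1{I(2t/3)}\ge\frac1{I(t)(1-\sigma/3)},
\]
which says that $\sigma\le3\alpha$. The same argument applies to $J$.

(ii) The function $E-H$ tends to $0$ at $0$, and $(E-H)'=(I/t-I')(J/t-J')\ge0$.

(iii) We claim that $tz'\le\frac29\sigma\tau$. For fixed $\alpha$ and $\beta$, both sides are affine in each of $\sigma$ and $\tau$. It is therefore enough to check the corners of $[0,3\alpha]\times[0,3\beta]$. The right-hand side of \eqref{EqZ} is non-positive at $(0,0)$. At $(3\alpha,0)$ it equals $z(2\beta-1-\alpha)\le0$, and the corner $(0,3\beta)$ is symmetric. At $(3\alpha,3\beta)$ it equals $z(2-\alpha-\beta)\le2z=\frac29\sigma\tau$. This proves the claim. Since $z\le1/4$, it follows that
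\[
t\Theta'\ge\sigma\tau\Big(\frac9{10}H-\frac4{45}E\Big),
\]
and it remains to note that $9/100>4/45$.

(iv) By \eqref{EqIdentities} and \eqref{EqZ},
\[
tQ'=P\big(\beta(1-\alpha)\sigma+\alpha(1-\beta)\tau\big),\qquad-t^5h'=P(1-\alpha)(1-\beta)(\sigma+\tau).
\]
Both assertions now follow from (i).
\end{proof}

\begin{lem}\label{LemStatic}
Fix $t\in(0,1]$ and put $\eta:=1-H(t)/E(t)\in[0,1)$. Then, at the point $t$,
\[
\frac1{2(1-\alpha)}+\frac1{2(1-\beta)}\ge\frac32-\frac54\,\eta .
\]
\end{lem}

\begin{proof}
Replacing $I(u)$ by $I(tu)/I(t)$ and $J(u)$ by $J(tu)/J(t)$, we may assume that $t=1$ and $I(1)=J(1)=1$. Then the left-hand side equals $A(1)+B(1)$, and $E(1)=1/(1-\eta)$. The left-hand side is at least $1$, so we may also assume that $\eta\le2/5$.

Fix $u\in(0,1)$ and put $x:=u/I(u)$, $y:=u/J(u)$ and $S:=x+y$. Note that $x,y\in[u,1]$. Applying (F2) to $I'$ and $J'$, on $[0,u]$ and on $[u,1]$, gives
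\[
\frac1{1-\eta}\ge\frac{I(u)J(u)}u+\frac{(1-I(u))(1-J(u))}{1-u}=1+\frac{(I(u)-u)(J(u)-u)}{u(1-u)} .
\]
This is equivalent to
\begin{equation}\label{EqS}
S\ge1+(1-\kappa)xy,\qquad\kappa:=\frac{\eta(1-u)}{u(1-\eta)} .
\end{equation}

If $u\ge\eta$, then $1-\kappa=\frac{u-\eta}{u(1-\eta)}\ge0$. Inserting $xy\ge uS-u^2$ into \eqref{EqS} gives $S\ge1+u-\eta$.

If $u<\eta$, then $\kappa>1$. Inserting $xy\le S^2/4$ gives $S\ge2/(1+\sqrt\kappa)$. Write $\eta=\sin^2\varphi$ and $u=\sin^2\psi$ with $0<\psi<\varphi<\pi/4$. Then
\[
\frac2{1+\sqrt\kappa}=1-\frac{\eta-u}{\sin^2(\varphi+\psi)}=1+u-\eta-\frac{\eta-u}{\tan^2(\varphi+\psi)}\ge1+u-\eta-\frac{\sqrt\eta-\sqrt u}{\sqrt\eta+\sqrt u},
\]
because $\tan(\varphi+\psi)\ge\sin\varphi+\sin\psi$.

Integrating over $u$, we obtain
\[
A(1)+B(1)\ge\frac32-\eta-\int_0^\eta\frac{\sqrt\eta-\sqrt u}{\sqrt\eta+\sqrt u}\,du=\frac32-\eta-(3-4\log2)\,\eta .
\]
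Since $3-4\log2<1/4$, the lemma follows.
\end{proof}

The estimate of Lemma \ref{LemStatic} is not sharp. We turn it into a sharp one by letting the scale $t$ vary.

\begin{lem}\label{LemKey}
For all $t\in(0,1]$, we have $\Theta(t)P(t)\ge t^3/2$.
\end{lem}

\begin{proof}
Put $r:=\alpha/(1-\alpha)$ and $s:=\beta/(1-\beta)$, and let $\eta=1-H/E$. By \eqref{EqIdentities},
\[
\Psi:=\frac{2\Theta P}{t^3}=\frac{1+r+s+\frac35rs}{2(1-\eta)} .
\]
Lemma \ref{LemStatic} states that $1-r-s\le\frac52\eta$. The condition $\alpha+\beta\ge1/2$ is equivalent to $3rs\ge1-r-s$. Wherever it holds,
\[
1+r+s+\tfrac35rs\ge2-\tfrac45(1-r-s)\ge2(1-\eta),
\]
so that $\Psi\ge1$.

Now consider an interval on which $\Psi<1$. There we have $\alpha+\beta<1/2$, so $P/t^3$ is increasing by \eqref{EqIdentities}. We also have $H/E=1-\eta>1/2$, so $\Theta$ is non-decreasing by Lemma \ref{LemElementary}(iii). Thus $\Psi$ is non-decreasing on every such interval.

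Near $0$, both $I$ and $J$ are linear, and so $r=s=1$, $\eta=0$ and $\Psi=9/5$. Since $\Psi$ is continuous, it can never drop below $1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropVar}]
Let
\[
c:=\frac{\gamma b}2-\frac{b^2}4=0.11154\ldots
\]
The definition of $\gamma$ gives $\gamma m_*=\frac{1-b^3}{6b}+\frac{\gamma b}2$. Therefore
\[
(2-\gamma)m_*+c=\frac1{3b}+\frac b2-\frac{b^2}{12}=1+\frac{(2-b)^3-4}{12b}=1 .
\]
So the assertion is equivalent to $T-(2-\gamma)P(1)\ge c$. By \eqref{EqT}, we must show that
\begin{equation}\label{EqGoal}
\int_0^b\frac P{t^2}\,dt+\Lambda\ge c,\qquad\text{where}\quad\Lambda:=\int_b^1\frac P{t^2}\,dt-(1-\gamma)P(1).
\end{equation}
Write $z_0:=z(b)\in[0,1/4]$.

\medskip
\emph{Step 1.} We prove that
\begin{equation}\label{EqLambda}
\Lambda\ge P(b)\Big(\frac{\gamma-b}{b^2}-\frac54z_0\Big).
\end{equation}
By \eqref{EqIdentities}, $(P/t^2)'=2th-2Q/t^3$. Integration by parts gives
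\[
\Lambda=\frac{\gamma-b}{b^2}P(b)+\int_b^1(\gamma-t)\Big(2th-\frac{2Q}{t^3}\Big)dt .
\]
Consider the functions
\[
F(t):=\tfrac23(1-t^3)-\gamma(1-t^2),\qquad G(t):=\gamma(t^{-2}-1)-2(t^{-1}-1).
\]
We have $F'=2t(\gamma-t)$, and $F(b)=F(1)=0$ by the choice of $\gamma$. Hence $F\ge0$ on $[b,1]$. Also $G'=-2(\gamma-t)/t^3$ and $G(1)=0$. We integrate by parts again and use $-h'\ge Q'/t^4$ from Lemma \ref{LemElementary}(iv):
\begin{align*}
\Lambda-\frac{\gamma-b}{b^2}P(b)&=-\int_b^1Fh'\,dt-G(b)Q(b)-\int_b^1GQ'\,dt\\
&\ge-\frac{\Pi(b)}{b^4}\,Q(b)-\int_b^1\frac{\Pi(t)}{t^4}\,Q'(t)\,dt,
\end{align*}
where
\[
\Pi(t):=t^4G(t)-F(t)=\gamma-\tfrac23-\tfrac43t^3+(2-\gamma)t^4 .
\]
Lemma \ref{LemElementary}(iv) also shows that $Q/t^6$ is non-increasing, and hence that $0\le Q'(t)\le6Q(b)t^5/b^6$ for $t\ge b$. Since $Q(b)=z_0P(b)$, inequality \eqref{EqLambda} follows once we know that
\begin{equation}\label{EqNumeric}
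\frac{\Pi(b)}{b^4}+\frac6{b^6}\int_b^1t\,\Pi(t)_+\,dt\le\frac54 .
\end{equation}

We have $\Pi'(t)=-4t^2(1-(2-\gamma)t)$. So $\Pi$ is concave on $[0,1/2]$, and on $[0,1]$ it first decreases and then increases to $\Pi(1)=0$. Furthermore,
\[
\Pi(b)=0.02300\ldots,\qquad\Pi'(b)=-0.3289\ldots
\]
By concavity, $\Pi(t)\le0.0231-0.328\,(t-b)$ on $[b,1/2]$. This bound vanishes at a point $b+\rho$ with $\rho<0.0705$, and $b+\rho<1/2$. In particular $\Pi(1/2)<0$, and so $\Pi\le0$ on $[1/2,1]$. Therefore
\[
\int_b^1t\,\Pi(t)_+\,dt\le\frac{0.0231\,\rho}{2}\Big(b+\frac\rho3\Big)<0.00036 .
\]
Since $\Pi(b)/b^4<0.8$ and $6/b^6<1217$, the left-hand side of \eqref{EqNumeric} is less than $1.24$. This proves \eqref{EqLambda}. Note that the bracket in \eqref{EqLambda} exceeds $1.96-5/16>1.64$.

\medskip
\emph{Step 2.} Suppose that $H(b)<1/5$. By \eqref{EqIdentities}, $P(b)\ge b^3/(4H(b))>\frac54b^3>0.087$. Then \eqref{EqLambda} gives $\Lambda>0.14>c$, and \eqref{EqGoal} holds.

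\medskip
\emph{Step 3.} Suppose that $H(b)\ge1/5$. We claim that
\begin{equation}\label{EqTheta}
\Theta(t)\le1-\tfrac25z_0,\qquad0<t\le b .
\end{equation}
Recall that $E$ is non-decreasing and $E\le1$. If $H\ge1/10$ throughout $[t,b]$, then Lemma \ref{LemElementary}(iii) gives $\Theta(t)\le\Theta(b)\le1-\frac25z_0$. Otherwise there is $u\in[t,b]$ with $H(u)<1/10$, and Lemma \ref{LemElementary}(ii) gives
\[
\Theta(t)\le E(u)\le E(b)-H(b)+H(u)<\tfrac9{10}\le1-\tfrac25z_0 .
\]
This proves \eqref{EqTheta}.

By Lemma \ref{LemKey}, we now have $P(t)\ge t^3/\big(2(1-\frac25z_0)\big)$ on $(0,b]$. Combining this with \eqref{EqLambda}, we obtain
\[
\int_0^b\frac P{t^2}\,dt+\Lambda\ge\frac{\frac{b^2}4+\frac{b(\gamma-b)}2-\frac58b^3z_0}{1-\frac25z_0}=\frac{c-\frac58b^3z_0}{1-\frac25z_0}\ge c,
\]
where the last inequality holds because $\frac58b^3<0.044<\frac25c$. This proves \eqref{EqGoal}.
\end{proof}

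It remains to identify the profiles of the bodies \eqref{EqBodies}.

\begin{lem}\label{LemExample}
Suppose that $\lambda:=N_k(g)/n\le1$. Then $w:=e_1$ is a profile of $\mathbb L_{n,k}$, and $v:=\lambda(e_1+\dots+e_k)$ is a profile of $\mathbb L_{n,k}^\circ$. Moreover, $\hat w=g$ and $\langle\hat w,\hat v\rangle=1$.
\end{lem}

\begin{proof}
We have $W_l=1$ for all $l$, so $\hat w=g\in\mathbb L_{n,k}$. Also $e_1\in\mathbb L_{n,k}^\circ$, since $\mathbb L_{n,k}$ is contained in the cube. Next, $V_l=\lambda\min(l,k)$, and so for all $x\in\R^n$,
\[
\langle x,\hat v\rangle\le\langle x^*,\hat v\rangle=\frac1n\sum_{l=1}^n\frac{x_1^*+\dots+x_l^*}{V_l}=\frac{N_k(x)}{N_k(g)} .
\]
Hence $\hat v\in\mathbb L_{n,k}^\circ$ and $\langle g,\hat v\rangle=1$. Taking $x=v$ and using \eqref{EqHat} shows that $N_k(v)=N_k(g)$. Since $\|v\|_\infty=\lambda\le1$, we conclude that $v\in\mathbb L_{n,k}$.
\end{proof}

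\begin{proof}[Proof of Theorem \ref{ThmMain}]
\emph{Upper bound.} Let $K_n\in\mathcal K_n$ be arbitrary, and let $w,v$ be profiles of $K_n,K_n^\circ$. Let $I$ and $J$ be the piecewise linear functions that vanish at $0$ and interpolate the values
\[
I(k/n)=W_k/\sqrt n,\qquad J(k/n)=V_k/\sqrt n,\qquad1\le k\le n .
\]
They are concave and non-decreasing. By \eqref{EqConstraints}, $E(1)=\langle w,v\rangle\le1$ and $I(1)J(1)\ge1/3$.

The function $u/I(u)$ is non-decreasing, and $A(1)\ge1/(2I(1))$. Hence
\[
\frac{\|\hat w\|_1}{\sqrt n}=\frac1n\sum_{k=1}^n\frac{k/n}{I(k/n)}\le A(1)+\frac1{nI(1)}\le\Big(1+\frac2n\Big)A(1).
\]
The same holds for $\hat v$ and $B$, so $\mu_n\le(1+2/n)^2P(1)$.

Let $\Phi(u,t)$ be the integrand of the double integral in \eqref{EqT}. Then $\Phi(u,t)\le3/\max(u,t)$, and by \eqref{EqHat} and \eqref{EqConstraints},
\[
\frac1{n^2}\sum_{k,l=1}^n\Phi\Big(\frac kn,\frac ln\Big)=\langle\hat w,\hat v\rangle\le1 .
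\]
Suppose that $k\le l$ and $l\ge2$. On the cell $(\frac{k-1}n,\frac kn]\times(\frac{l-1}n,\frac ln]$ we have $J(t)\ge\frac{l-1}lJ(\frac ln)$, and therefore
\[
\Phi(u,t)\le\frac u{I(u)J(t)}\le\frac l{l-1}\,\Phi\Big(\frac kn,\frac ln\Big)\le\Phi\Big(\frac kn,\frac ln\Big)+\frac{3n}{l(l-1)} .
\]
The cells with $k>l$ are treated symmetrically, and the cell $k=l=1$ contributes at most $6/n$ to $T$. There are $2l-1$ cells whose larger index is $l$. Summing up, we get
\[
T\le1+\frac6n+\frac6n\sum_{l=2}^n\frac1{l-1}=1+o(1).
\]
Proposition \ref{PropVar} and \eqref{EqFormulas} now give $\limsup_nm(K_n)\le m_*$. Since the sequence $(K_n)_{n\in\N}$ was arbitrary,
\[
\limsup_{n\to\infty}\ \sup_{K\in\mathcal K_n}m(K)\le m_* .
\]

\emph{The extremal bodies.} For fixed $s\in(0,1]$,
\[
\frac{N_{\lceil sn\rceil}(g)}n\longrightarrow\int_0^1\frac{t-t^2/2}{\min(t,s)}\,dt=1+\frac{(2-s)^3-4}{12s}.
\]
The limit is continuous in $s$. It is larger than $1$ for $s<b$ and smaller than $1$ for $s>b$. Since $N_k(g)$ is non-increasing in $k$, it follows that $k_n/n\to b$ and $\lambda_n:=N_{k_n}(g)/n\to1$. Also $\lambda_n\le1$, by the definition of $k_n$. For the profiles of Lemma \ref{LemExample},
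\[
\mu_n=\frac{n+1}{2n}\cdot\frac1{\lambda_nn}\sum_{l=1}^n\frac l{\min(l,k_n)}\longrightarrow\frac12\int_0^1\frac{t\,dt}{\min(t,b)}=\frac{1+b^2}{4b}=m_* .
\]
By \eqref{EqFormulas}, $m(\mathbb L_{n,k_n})\to m_*$. The statement about probabilities follows from Theorem \ref{ThmLLN}.
\end{proof}

\subsection{Proof of Theorem \ref{ThmKup}}

Here the upper bound needs only the constraint $\langle\hat w,\hat v\rangle\le1$. We show that the angle between $\hat w$ and $\hat v$ is at most the angle between the vectors $f$ and $g$ in \eqref{EqHatBounds}. These are, up to scaling, the vectors $\hat w$ for the cross-polytope and the cube.

\begin{lem}\label{LemAngle}
For all weights $w,v\in\R^n$,
\[
\frac{\|\hat w\|_2^2\,\|\hat v\|_2^2}{\langle\hat w,\hat v\rangle^2}\le\frac{\|f\|_2^2\,\|g\|_2^2}{\langle f,g\rangle^2}.
\]
\end{lem}

\begin{proof}
The quotient $\hat w_j/g_j$ is the average of $1/W_k$ over $k\ge j$, so it is non-increasing in $j$. The quotient $\hat w_j/f_j$ is the average of $k/(nW_k)$ over $k\ge j$ with weights proportional to $1/k$, so it is non-decreasing in $j$. The same is true for $\hat v$. We apply (F2) on $\{1,\dots,n\}$ with the masses $g_j^2$, $f_j^2$, $\hat w_j^2$ and $\hat v_j^2$ in turn, and obtain
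\begin{align*}
\langle\hat w,g\rangle\langle\hat v,g\rangle&\le\|g\|_2^2\,\langle\hat w,\hat v\rangle,&
\langle\hat w,f\rangle\langle\hat v,f\rangle&\le\|f\|_2^2\,\langle\hat w,\hat v\rangle,\\
\|\hat w\|_2^2\,\langle f,g\rangle&\le\langle\hat w,f\rangle\langle\hat w,g\rangle,&
\|\hat v\|_2^2\,\langle f,g\rangle&\le\langle\hat v,f\rangle\langle\hat v,g\rangle .
\end{align*}
Multiplying these four inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmKup}]
Direct summation gives
\[
\|f\|_2^2=2n-\sum_{k=1}^n\frac1k,\qquad\|g\|_2^2=\frac{(n+1)(2n+1)}{6n},\qquad\langle f,g\rangle=\frac{3n+1}4 .
\]
So the right-hand side in Lemma \ref{LemAngle} tends to $2\cdot\frac13\cdot\frac{16}9=\frac{32}{27}$. Together with \eqref{EqConstraints} and \eqref{EqFormulas}, this shows that $\limsup_nn\,\phi(K_n)\le32/27$ for every sequence $K_n\in\mathcal K_n$.

Since $N_n(g)=(3n+1)/4\le n$, Lemma \ref{LemExample} applies with $k=n$. It gives profiles of $\mathbb L_{n,n}$ and $\mathbb L_{n,n}^\circ$ with $\hat w=g$ and $\hat v=f/\langle f,g\rangle$. By \eqref{EqFormulas}, $n\,\phi(\mathbb L_{n,n})\to32/27$. On the other hand, \eqref{EqKup} would give $n\,\phi(\mathbb L_{n,n})<1$.
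\end{proof}

\end{document}
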